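# Minimax Tropical Location in Polynomial Time and Almost Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Tropical descent stores little more than one point, but its guaranteed cost is polynomial in the inverse accuracy. We show that high accuracy can be reached in polynomial time with almost the same memory. For each fixed $\delta>0$, we give a deterministic algorithm which finds an $\epsilon$-approximate fixed point of any sup-norm nonexpansive self-map of the $N$-dimensional cube. It takes time polynomial in $N$ and $L=\log(N/\epsilon)$ and uses $O(NL^{1+\delta}\log^2N)$ bits of space, not counting the evaluation of the map. As a consequence, the maximum of finitely many nonnegative Lipschitz tropical location losses, accessed one sample at a time, can be minimized to any accuracy in polynomial time and almost linear space. This covers tropical linear regression and $\infty$-Wasserstein projection, and we obtain corresponding bounds for mean payoff and parity games. For $\ell_p$ averages of such losses, with $p$ a fixed integer, the method achieves an approximation ratio of $O((N/\log N)^{1/p})$. For general losses, no algorithm making polynomially many value and gradient queries improves this order. The running time exponents are large, and the results are theoretical.

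**Keywords:** tropical location problems; tropical linear regression; nonexpansive maps; space complexity; mean payoff games.

## 1 Introduction

Tropical geometry provides a setting for the statistical analysis of phylogenetic trees and price data. Many estimators in this setting solve *location problems*, in which each sample contributes a loss that grows away from it (Comăneci, 2024). These losses are usually not classically convex. Tropical linear regression, for example, is polynomial-time equivalent to solving mean payoff games (Akian et al., 2023).

Talbut and Monod (2024) proposed to treat such problems by steepest descent in the tropical norm. Their method has the main attraction of gradient methods: it passes over the data and retains only its current point. They proved global convergence for one sample, at a rate of $O(1/\sqrt m)$ after $m$ steps. They asked how far global solvability extends, and whether their method could be useful for large mean payoff games. This leads to the question we study. Which tropical location problems can be solved to high accuracy, in polynomial time, with the memory of a gradient method?

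Polynomial time alone has recently become available. The recursive price search of OpenAI (2026) approximates fixed points of sup-norm contractions in polynomial time, and thereby solves mean payoff games. However, it is steered by weights which depend on every trial made since the start of the run, and the number of trials is a polynomial of high degree. In classical convex optimization, restricting memory provably increases the number of queries needed (Marsden et al., 2022; Blanchard, 2024). It is therefore not evident that this record of past trials can be discarded.

We prove that almost all of it can. Write $L$ for the number of bits of precision, so that one point occupies about $NL$ bits.

- **Fixed points.** Approximate fixed points of sup-norm nonexpansive self-maps of the cube can be found in polynomial time and $O(NL^{1+\delta}\log^2N)$ bits, for any fixed $\delta>0$ (Theorem 4).
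- **Location problems.** With the same resources and access to individual samples, we globally minimize the maximum of nonnegative Lipschitz location losses. We approximate their $\ell_p$ average, for a fixed integer $p$, within a factor $O((N/\log N)^{1/p})$ (Theorem 17). This order is optimal for general losses in the query model (Theorem 18).
- **Games.** The values of mean payoff games and the winners of parity games can be computed in polynomial time, with space almost linear in the number of vertices times the precision (Corollary 20).

To our knowledge, no earlier algorithm for these problems combines polynomial time with almost linear space.

The recursion we use is OpenAI's, and we add three ingredients to it. First, we erase its weights at regularly spaced depths. Erasure is expensive, but at the right spacing the total cost stays polynomial and only about $L^{1+\delta}\log N$ trials need to be remembered. Second, we compute each trial point in almost linear space. Third, we perturb each trial point so that it can be stored with $O(\log(NL))$ bits per coordinate rather than $L$. The resulting method has the memory of tropical descent but a different update rule, and we make no claim of practical speed.

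Section 2 reviews location problems and earlier work. Section 3 presents the algorithm and proves its time and space bounds. Section 4 gives the applications and the lower bound, and Section 5 discusses what remains open.

## 2 Background and Preliminaries

### 2.1 Tropical Geometry

Throughout, $N\ge2$ and $\|\cdot\|$ is the sup norm. The *tropical projective torus* $\mathbb R^N/\mathbb R\mathbf 1$ carries the norm and metric
$$\|\mathbf t\|_{\rm tr}=\max_i t_i-\min_i t_i,\qquad d_{\rm tr}(\mathbf t,\mathbf y)=\|\mathbf t-\mathbf y\|_{\rm tr}.$$
A function $\psi$ is *additively homogeneous* if $\psi(\mathbf t+c\mathbf 1)=\psi(\mathbf t)+c$. If it is also nondecreasing, then
$$\min_i(t_i-y_i)\le\psi(\mathbf t)-\psi(\mathbf y)\le\max_i(t_i-y_i).$$
Such a function is therefore nonexpansive in the sup norm, and the difference of two such functions is 1-Lipschitz for $d_{\rm tr}$.

### 2.2 Tropical Location Problems

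**Definition 1** (Location Problem (Comăneci, 2024)). A *location loss* with kernel $\mathbf x_k$, also called a $\triangle_{\min}$-star-quasi-convex function, has the form
$$h_k(\mathbf t)=\gamma_k\big(\mathbf t-\mathbf x_k-\min_i(t_i-x_{ki})\mathbf 1\big),$$
where $\gamma_k$ is nondecreasing in every coordinate. Given $K$ nonnegative losses, we consider the objectives
$$f_\infty=\max_{k\le K}h_k,\qquad f_p=\Big(\frac1K\sum_{k\le K}h_k^p\Big)^{1/p}.$$

Tropical linear regression is $f_\infty$ with $\gamma_k$ equal to the second smallest coordinate. The Wasserstein projections of Talbut and Monod (2024) use $\gamma_k(\mathbf z)=\max_j\min_{i\in J_j}z_i$ for a given partition $(J_j)$. Max-tropical problems reduce to these by negation.

**Definition 2** (Sectors). The *sector* of sample $k$ at $\mathbf t$ is the least index $j$ minimizing $t_j-x_{kj}$. A function $\varphi$ is *$j$-monotone* if $\varphi(\mathbf t)\le\varphi(\mathbf y)$ whenever $j\in\operatorname{argmax}_i(t_i-y_i)$.

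**Lemma 3.** *The function which equals $h_k(\mathbf t)$ when sample $k$ has sector $j$ at $\mathbf t$, and $0$ otherwise, is $j$-monotone.*

*Proof.* After translating, we may assume $\mathbf t\le\mathbf y$ and $t_j=y_j$. As $h_k\ge0$, we may also assume that the sector at $\mathbf t$ is $j$. For every $i$,
$$y_i-x_{ki}\ge t_i-x_{ki}\ge t_j-x_{kj}=y_j-x_{kj},$$
and the middle inequality is strict for $i<j$. So the sector at $\mathbf y$ is also $j$. The argument of $\gamma_k$ at $\mathbf t$ is then at most its argument at $\mathbf y$. ∎

### 2.3 Fixed Points and Games

Chen, Li and Yannakakis (2024) showed that polynomially many evaluations suffice to approximate a fixed point of a sup-norm contraction, with exponential computation between evaluations. Soleymani and Farina (2026) obtained quasi-polynomial time. OpenAI (2026) obtained polynomial time with $O(N^{60}L)$ queries. Comin (2026) reduced the query exponent below $38.5$, and also reports the related results of Fearnley and of Hajiaghayi and Mittal. For parity games, Jurdziński and Lazić (2017) achieved nearly linear space in quasi-polynomial time.

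We rely on the accounts of OpenAI's search given by Comin (2026) and Asadi et al. (2026). The experts, pivots, medians, reweighted masses and counting by cells which appear below come from that search. Averaging over pivots is taken from Comin. Asadi et al. also use short descriptions of trial points, in the different situation where the target is a sum of few powers of two. We prove every property of the search that we need.

*Space* means bits of writable memory. Datasets and game graphs are read-only, and the internal cost of an oracle is not counted. Constants may depend on $\delta$ and $p$.

## 3 Fixed Point Search in Almost Linear Space

This section proves our main result.

**Theorem 4.** *Fix $0<\delta\le1$. Let $F:[-1,1]^N\to[-1,1]^N$ be nonexpansive in the sup norm, and suppose an oracle evaluates $F$ to any requested precision. Let $0<\epsilon\le1/2$ and $L=\lceil\log_2(N/\epsilon)\rceil$. A deterministic algorithm finds $\mathbf t$ with $\|F(\mathbf t)-\mathbf t\|\le\epsilon$ using*

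- *$N^{O(1/\delta)}L^2$ evaluations, each with $O(L)$ bits per coordinate;*
- *$N^{O(1/\delta)}L^{O(1)}$ further bit operations; and*
- *$O(NL^{1+\delta}\log^2N)$ bits of space.*

### 3.1 Proposed Method

We first rescale the problem. We may assume that $\epsilon$ is a power of two. Set
$$\tau_0=8/\epsilon,\qquad R=4(\tau_0+1)/\epsilon,\qquad Q=[-R,R]^N.$$
The map $\mathbf t\mapsto(1-\epsilon/2)RF(\mathbf t/R)$ is a contraction of $Q$. Let $\mathbf t^*$ be its fixed point, and let $\mathbf a$ be a nearest integer point to $\mathbf t^*$. Let $\widehat F(\mathbf t)$ be an integer point within distance 1 of the value of the contraction at $\mathbf t$. Then
$$\|\widehat F(\mathbf t)-\mathbf a\|\le(1-\epsilon/2)\|\mathbf t-\mathbf a\|+2\le\max\{\|\mathbf t-\mathbf a\|,\tau_0\}-2.\tag{1}$$
It suffices to find $\mathbf t\in Q$ with $\|\mathbf t-\mathbf a\|\le\tau_0$. Indeed, $\mathbf t/R$ is then within $\epsilon/4$ of $\mathbf t^*/R$, whose residual under $F$ is at most $\epsilon/2$.

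A *slot* is a pair $s=(i,\sigma)$ with $i\le N$ and $\sigma=\pm1$. For any vector we write $t_s=\sigma t_i$. The *deficit* of slot $s$ at $\mathbf t$ is $u_s(\mathbf t)=a_s-t_s$, so $\max_su_s(\mathbf t)=\|\mathbf t-\mathbf a\|$.

The search is a tree of depth $D$, where $D$ is the least odd integer with $(4/3)^D>4N^2$. A node at depth $d$ has a *history* $\mathbf t^1,\dots,\mathbf t^d$, consisting of the current trial points of its ancestors. It chooses its own trial points by consulting weighted guesses about $\mathbf a$.

**Definition 5** (Experts). An *expert* $e$ consists of a *label* $(j,s_0,\dots,s_{16})$, where $0\le j\le D$ and the $s_l$ are slots, together with integer *bids* $b_0,\dots,b_{16}\in[-R,R]$. It is *true* if $b_l=a_{s_l}$ for all $l$. At depth $d<j$ the expert is *dormant*, and we set $U_e=0$. Otherwise we set
$$\tau_e=\begin{cases}\tau_0&j=0,\\ \max\{\tau_0,\ b_0-t^j_{s_0}\}&j\ge1,\end{cases}\qquad U_e(\mathbf t)=\max\Big\{\tau_e-1,\ \max_{1\le l\le16}(b_l-t_{s_l})\Big\}.$$
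Its *gain* in a direction $\mathbf v\in\{\pm1\}^N$ is
$$g_e(\mathbf t,\mathbf v)=U_e(\mathbf t)-U_e(\mathbf t+\mathbf v)\in[-1,1].$$
Given positive weights $w_e$, a point $\mathbf t\in Q$ is *$\theta$-balanced* if $\sum_ew_eg_e(\mathbf t,\mathbf v)\le\theta\sum_ew_e$ for every $\mathbf v$.

The number $E$ of experts satisfies $\ln E=O(L)$. Let $r=2^{25}+1$, and let $r_0$ be the least odd integer greater than $24\ln(3E)$. Put
$$H=1+\Big\lfloor\frac\delta2\log_rL\Big\rfloor,\qquad P=2r_0r^{H-1}=O(L^{1+\delta/2}),$$
and let $\theta$ be the largest power of two which is at most $1/P$.

An internal node whose depth is divisible by $H$ is a *restart node*; the root is one of these. Medians are taken coordinatewise, and $\operatorname{sgn}0=1$.

> **Algorithm 1.** $\mathrm{Search}(\mathbf t^1,\dots,\mathbf t^d;\,w)$ returns a point and a factor $\rho_e$ for each expert.
>
> 1. If $d=D$, return $\widehat F(\operatorname{median}(\mathbf t^1,\dots,\mathbf t^D))$ and $\rho\equiv1$.
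> 2. At a restart node, set $w\equiv1$ and $n=r_0$. Otherwise set $n=r$.
> 3. Perform $n$ *probes*, each as follows.
>    - Choose a $\theta$-balanced trial point $\mathbf t\in(\theta/8)\mathbb Z^N$.
>    - Call $\mathrm{Search}(\mathbf t^1,\dots,\mathbf t^d,\mathbf t;\,w)$ on a copy of $w$, obtaining $\mathbf y$ and $\rho'$.
>    - Set $\mathbf v=\operatorname{sgn}(\mathbf y-\mathbf t)$, and multiply each $w_e$ by
>    $$\mu_e=\tfrac{127}{128}\big(1+\tfrac12g_e(\mathbf t,\mathbf v)\big)+\tfrac1{128}\rho'_e.$$
> 4. Let $\Pi_e$ be the product of the $n$ multipliers $\mu_e$. Return the median of the $n$ points $\mathbf y$. Return $\rho\equiv1$ at a restart node, and $\rho=\Pi$ otherwise.

A *block* consists of a restart node and its internal descendants above the next restart depth. The nodes of a block perform at most $P$ probes in total. No weights pass between blocks, so a block can be forgotten once it has returned its point.

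### 3.2 Convergence Guarantees

**Proposition 6.** *For any choice of balanced trial points, the root returns $\mathbf y$ with $\|\mathbf y-\mathbf a\|\le\tau_0-2$.*

*Proof.* Fix a run. We attach masses and thresholds to each node; these are used only in the analysis.

Let $m_0$ be the uniform distribution on the $2N$ slots. Given $m_{d-1}$, arrange the slots as consecutive half-open intervals of lengths $m_{d-1}(s)$ in $[0,1)$, in decreasing order of $u_s(\mathbf t^d)$. Let $s^d(z)$ be the slot whose interval contains $z$. Let $\widehat m(s)$ be the length of the part of the interval of $s$ lying in $[0,1/4)$, and define
$$m_d=\tfrac23(m_{d-1}+2\widehat m).$$
This is a probability distribution, and $\frac23m_{d-1}\le m_d\le2m_{d-1}$.

A *state* at depth $d$ is a sequence $\mathbf z\in[1/8,1/4)^d$. It defines thresholds
$$\tau_j=\max\{\tau_{j-1},\ u_{s^j(z_j)}(\mathbf t^j)\},\qquad 1\le j\le d.$$
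The node *succeeds* in this state if its returned point is within $\tau_d-2$ of $\mathbf a$, and *fails* otherwise. We must show that the root succeeds.

**Claim 7.** *A leaf succeeds in every state.*

*Proof.* Let $\mathbf x$ be the median of the history, and suppose that $u_s(\mathbf x)>\tau_D$. Then $u_s(\mathbf t^j)>\tau_D\ge\tau_j$ for more than half of the indices $j$. For each of these, $s$ precedes $s^j(z_j)$, so its interval lies in $[0,1/4)$ and its mass doubles. This gives $m_D(s)\ge(2N)^{-1}(4/3)^{D/2}>1$, which is impossible. Hence $\|\mathbf x-\mathbf a\|\le\tau_D$, and (1) proves the claim. ∎

The *pivot* of a state is $\pi=(j,s^j(z_j))$, where $j$ is the last depth at which the threshold strictly increased. If it never did, we take $j=0$ and a fixed slot. A true expert whose label begins with $\pi$ has $\tau_e=\tau_d$. Identifying true experts with their labels, and writing $\mathbb 1$ for a point mass, we define
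$$M_{\mathbf z}=\mathbb 1_\pi\otimes m_d^{\otimes16}+\sum_{j=d+1}^D2^{d-j}\,\mathbb 1_j\otimes m_d^{\otimes17}.$$
The total mass is at most 2. The first term has mass 1, and the remaining terms are supported on dormant experts.

**Claim 8.** *For a child of a node in state $\mathbf z$, let $\overline M$ be the average of $M_{(\mathbf z,z)}$ over $z\in[1/8,1/4)$. Then $\overline M\le2^{20}M_{\mathbf z}$.*

*Proof.* We use $m_{d+1}\le2m_d$. The part of $\overline M$ with the old pivot is at most $2^{16}\,\mathbb 1_\pi\otimes m_d^{\otimes16}$. The distribution of $s^{d+1}(z)$ is at most $8m_d$, so the part with a new pivot is at most $2^{19}\,\mathbb 1_{d+1}\otimes m_d^{\otimes17}$. Each term with $j>d+1$ is at most $2^{18}$ times the corresponding term of $M_{\mathbf z}$. ∎

**Claim 9.** *If a node with $n$ probes fails in state $\mathbf z$, then $\int\ln\Pi\,dM_{\mathbf z}\ge n/12$. A restart node never fails.*

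*Proof.* We prove both statements by induction from the leaves. In each probe,
$$\mu_e\ge\tfrac{127}{128}(1+g_e/2)(1+\rho'_e/256),$$
and therefore
$$\int\ln\mu\,dM_{\mathbf z}\ge-\frac1{60}+\int\ln(1+g/2)\,dM_{\mathbf z}+\int\ln(1+\rho'/256)\,dM_{\mathbf z}.\tag{2}$$
The first integral on the right is at least $-\ln2$, and the second is nonnegative. We distinguish three kinds of probe.

*The child fails in every state $(\mathbf z,z)$.* By Claim 7 and induction, the child is neither a leaf nor a restart node, and $\int\ln\rho'\,d\overline M\ge r/12$. Claim 8 gives
$$\int\ln(1+\rho'/256)\,dM_{\mathbf z}\ge2^{-20}\int\ln(1+\rho'/256)\,d\overline M\ge2^{-20}\Big(\frac r{12}-2\ln256\Big)>2.$$
So (2) exceeds $1/5$.

Otherwise the child succeeds in some state. Let $\mathbf t$ be the trial point, let $q$ be the deficit at $\mathbf t$ of the slot $s^{d+1}(1/8)$, and let $\tau'=\max\{\tau_d,q\}$. Every state $(\mathbf z,z)$ has threshold at most $\tau'$, so $\|\mathbf y-\mathbf a\|\le\tau'-2$.

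A slot with $u_s(\mathbf t)>\tau'-2$ thus has $y_s>t_s$, and the step $\mathbf v$ lowers its deficit by 1. Every other slot has deficit at most $\tau'-1$ after the step. For the experts in the first term of $M_{\mathbf z}$, it follows that
$$U_e(\mathbf t+\mathbf v)\le\max\{\tau'-1,\ U_e(\mathbf t)-1\}.\tag{3}$$

*The child succeeds in some state, and $q>\tau_d$.* The slots with deficit at least $q$ have $m_d$-mass at least $1/8$. By (3), an expert with such a slot among $s_1,\dots,s_{16}$ has gain 1. Since $(7/8)^{16}<1/8$, expression (2) is at least
$$-\tfrac1{60}+\tfrac78\ln\tfrac32-\tfrac18\ln2>\tfrac15.$$

*The child succeeds in some state, and $q\le\tau_d$.* Now $U_e(\mathbf t)\ge\tau'-1$, so (3) gives $g_e\ge0$, and (2) is at least $-1/60$. Moreover, $\|\mathbf y-\mathbf a\|\le\tau_d-2$.

If more than half of the probes are of the third kind, then the median is within $\tau_d-2$ of $\mathbf a$ and the node succeeds. A failing node therefore has
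$$\int\ln\Pi\,dM_{\mathbf z}\ge\frac n2\Big(\frac15-\frac1{60}\Big)\ge\frac n{12}.$$

It remains to consider a restart node. By balance, a probe multiplies the total weight by at most the larger of $1+\theta$ and the weighted mean of $\rho'$. By induction within the block, a subtree containing $P'$ probes of the block multiplies the total weight by at most $(1+\theta)^{P'}$. A restart node begins with all weights equal to 1, so each $\Pi_e\le(1+\theta)^PE<3E$. Hence
$$\int\ln\Pi\,dM_{\mathbf z}\le2\ln(3E)<r_0/12,$$
and the node cannot fail. ∎

The root is a restart node, so the proposition follows. ∎

Each restart depth multiplies the size of the tree by a factor of order $L$. The spacing $H$ was chosen to absorb these factors.

**Proposition 10.** *The search tree has $N^{O(1/\delta)}L$ nodes.*

*Proof.* We have $r_0\le cL$ for an absolute constant $c\ge1$, and $L^{1/H}\le r^{2/\delta}$. There are at most $D/H+1$ restart depths, so the number of leaves is at most
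$$r^D(cL)^{D/H+1}\le cL\,(c\,r^{1+2/\delta})^D.$$
Finally, $D=O(\log N)$. ∎

### 3.3 Memory Guarantees

We never store weights. We store only the trial points and directions of the probes in the blocks which are currently open. The coordinates of these trial points, together with $R$ and $\tau_0$, are the *basic numbers*.

For now, we assume that any basic number can be retrieved on request. We call a computation *economical* if it takes time polynomial in $N$ and $L$ and uses $O(NL^{1+\delta})$ further bits.

**Lemma 11** (Cells). *The experts can be partitioned into polynomially many cells, on each of which the label and the current weight are constant. A cell is defined by integer bounds on the differences $b_l-b_{l'}$, where we include an extra variable $b_*=0$. Each bound is within 4 of a signed sum of at most two basic numbers. At any point with $O(L)$-bit coordinates, a subgradient of*
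$$\Phi(\mathbf t)=\sum_ew_eU_e(\mathbf t)\Big/\sum_ew_e$$
*can be computed economically.*

*Proof.* Fix a label. In a probe where it is not dormant, $U_e(\mathbf t)$ is the maximum of the *options*
$$\tau_0-1,\qquad b_0-t^j_{s_0}-1\ \ (\text{if }j\ge1),\qquad b_l-t_{s_l}\ \ (1\le l\le16).$$
A step moves each option by at most 1, so an option at least 2 below the maximum cannot affect the gain. The gain is thus determined by $\mathbf v$ and the pairwise differences of the options, truncated to $[-2,2]$.

Each difference has the form $b_l-b_{l'}-c$, where $c$ is within 1 of a signed sum of two basic numbers. For each completed probe of the current block, cut the range of $b_l-b_{l'}$ so that every integer within 2 of $c$ becomes a singleton. This gives $O(P)$ intervals for each of the 153 pairs of variables. A cell is a choice of one interval for each pair, intersected with $|b_l|\le R$. All past gains in the block are constant on a cell, and hence so is the weight.

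We enumerate the cells one at a time, finding consecutive endpoints by scanning the stored probes. The weight of a cell is computed from the update rule, by a recursion of depth at most $H$. Each probe contributes $O(\log L)$ bits to the resulting dyadic number, so this takes $O(HP\log L)$ bits.

To count the integer points of a cell, we eliminate one variable at a time. We split into cases according to its largest lower bound and smallest upper bound, breaking ties by index, and require the former not to exceed the latter. These conditions are again difference constraints. Summing a polynomial between the two bounds gives a polynomial in the remaining variables. As there are 17 variables, the count takes $O(1)$ operations on $O(L)$-bit numbers.

Finally, we split each cell according to the first maximizing option at the given point, which adds further difference constraints. Summing the slopes of these options, with their weights and counts, gives a subgradient. Its $N$ accumulators have $O(P\log L)$ bits each. ∎

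Minimizing $\Phi$ by the ellipsoid method would take quadratic space. However, balance asks only for a small slope, which can be obtained by repeated regularization in the manner of Allen-Zhu (2018).

**Lemma 12.** *A $(\theta/2)$-balanced point in $(\theta/8)\mathbb Z^N$ can be computed economically.*

*Proof.* The function $\Phi$ is convex and 1-Lipschitz in the sup norm. Clipping a point to $Q$ does not increase any $U_e$, since $|b_l|\le R$ and $\tau_e-1\ge0$.

Let $I=\lceil\log_2(8R/\theta)\rceil$, $\kappa=\theta/(8I)$ and $\Delta_i=2^{-i}R$. We construct points $\mathbf p_i\in Q$ such that
$$\Phi(\mathbf x)\ge\Phi(\mathbf p_i)-i\kappa\|\mathbf x-\mathbf p_i\|-\Delta_i\qquad\text{for all }\mathbf x\in Q.\tag{4}$$
We start from $\mathbf p_0=\mathbf 0$. Given $\mathbf p_i$, let $\mathbf p_{i+1}$ minimize
$$\Psi(\mathbf x)=\Phi(\mathbf x)+(i+1)\kappa\|\mathbf x-\mathbf p_i\|$$
over $Q$, to within $\Delta_i/2$. The triangle inequality then gives (4) for $i+1$.

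By (4), every minimizer of $\Psi$ lies within $\Delta_i/\kappa$ of $\mathbf p_i$. We may therefore restrict to a box of Euclidean radius at most $\sqrt N\Delta_i/\kappa$. Subgradients of $\Psi$ have Euclidean norm at most 2, so the averaged projected subgradient method reaches the required accuracy in $O(N/\kappa^2)$ steps. It stores a constant number of vectors. All radii, step counts and inverse tolerances are $2^{O(L)}$, so $O(L)$ bits of working precision suffice.

Round $\mathbf p_I$ to a nearest point $\mathbf t\in(\theta/8)\mathbb Z^N$. For any direction $\mathbf v$, the clipping $\mathbf x$ of $\mathbf t+\mathbf v$ is within 2 of $\mathbf p_I$. Hence
$$\Phi(\mathbf t+\mathbf v)\ge\Phi(\mathbf x)\ge\Phi(\mathbf p_I)-3\theta/8\ge\Phi(\mathbf t)-\theta/2.\qquad∎$$

Storing the trial points in full would still cost a factor $L$ too much. We cannot simply discard their low-order bits, since a difference of two coordinates may matter at a far finer scale than either coordinate. Instead, we describe such differences relative to numbers which are already stored.

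An *anchor* is a signed sum of at most 40 basic numbers. A *short number* is a multiple of $\theta/8$, of magnitude $2^{O(L)}$, whose binary digits vanish except among its $O(\log(NL))$ leading places and the places of value less than 2.

Let $V$ consist of the slots and an extra vertex $0$, and write $t_0=0$ for any vector. A *record* is a spanning tree on $V$ with an anchor and a short number attached to each oriented edge. It determines numbers $(\widetilde t_s)_{s\in V}$ as follows: $\widetilde t_0=0$, and the difference along each edge is the sum of its anchor and its short number. The record *describes* the point with coordinates
$$\tfrac12\big(\widetilde t_{(i,+)}-\widetilde t_{(i,-)}\big).$$
Anchors are given by the signs and addresses of their terms, so a record takes $O(N\log(NL))$ bits.

**Lemma 13** (Compression). *Given a $(\theta/2)$-balanced point $\mathbf t\in(\theta/8)\mathbb Z^N$, one can economically compute a record describing a $\theta$-balanced point $\mathbf t'\in\mathbf t+\mathbb Z^N$.*

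*Proof.* Let $\lambda=2^{-32}\theta$. For $s,s'\in V$, let $\omega_{ss'}$ be the distance from $t_s-t_{s'}$ to the nearest anchor. There are polynomially many anchors, so we can compute a minimum spanning tree for the lengths $\omega$, recomputing lengths when needed.

On each tree edge, write $t_s-t_{s'}$ as a nearest anchor plus an offset. Make the offset short by deleting its middle binary digits. With enough leading digits retained, the error is an even integer of magnitude at most $\lambda\omega_{ss'}/(2N)$. This defines the record.

The tree path between any $s$ and $s'$ has at most $2N$ edges. Each has length at most $\omega_{ss'}$, by minimality of the tree. So the errors $z_s=\widetilde t_s-t_s$ are even integers with $|z_s-z_{s'}|\le\lambda\omega_{ss'}$.

Let $\bar s$ be the slot opposite to $s$, with $\bar0=0$. Then $t'_s-t_s=(z_s-z_{\bar s})/2$ is an integer. Since the set of anchors is symmetric, $\omega_{\bar s\bar s'}=\omega_{ss'}$, and therefore
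$$|(t'_s-t'_{s'})-(t_s-t_{s'})|\le\lambda\omega_{ss'}\qquad\text{for all }s,s'\in V.\tag{5}$$
As $\pm R$ are anchors, taking $s'=0$ shows that $\mathbf t'\in Q$.

We now show that this perturbation changes the gains of only a small fraction of the experts.

**Claim 14.** *Suppose that $X=b_l-b_{l'}$ has minimum $A$ and maximum $A'>A$ on a cell. Then each value of $X$ is taken on at most a $2^{19}/(A'-A)$ fraction of the cell.*

*Proof.* Fix a value $x$, and choose a point $\mathbf c$ of the cell with $|X(\mathbf c)-x|\ge(A'-A)/2$. For an integer $0\le i\le(A'-A)/4$, put $\alpha=i/|X(\mathbf c)-x|\le1/2$, and consider the map
$$\mathbf b\mapsto\lfloor(1-\alpha)\mathbf b+\alpha\mathbf c\rfloor.$$
Convex combinations and coordinatewise floors preserve integer difference constraints, so this maps the cell to itself. It is at most two-to-one in each of the 17 coordinates. It sends the level set $X=x$ into the level set at distance $i$ from $x$, in the direction of $X(\mathbf c)$. We thus obtain more than $(A'-A)/4$ level sets, each at least $2^{-17}$ times as large as the level set of $x$. ∎

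Fix a cell and two of its options. Their difference at $\mathbf t$ has the form $X-(t_s-t_{s'})$ for some $s,s'\in V$, where $X$ is a difference of two variables plus a constant. Write $\ell=t_s-t_{s'}$ and $\omega=\omega_{ss'}$. If $\lambda\omega<1$, then (5) and integrality show that the difference is the same at $\mathbf t'$.

Suppose instead that $\lambda\omega\ge1$. The truncated difference can then change only if
$$|X-\ell|\le\lambda\omega+2\le3\lambda\omega.\tag{6}$$
The extreme values of a difference under difference constraints are shortest path lengths, up to sign. Here they are signed sums of at most 17 of the bounds in Lemma 11. The constant in $X$ is within 1 of a signed sum of at most two basic numbers. So both extreme values of $X$ are within 70 of an anchor, and hence at least $\omega-70\ge\omega/2$ away from $\ell$.

If $\ell$ lies outside the range of $X$, then (6) never holds. If it lies inside, then the range has length at least $\omega$, while (6) allows at most $7\lambda\omega$ values. By Claim 14, (6) holds on at most a $2^{22}\lambda$ fraction of the cell.

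There are fewer than $2^8$ pairs of options, and weights are constant on cells. So all truncated differences agree at $\mathbf t$ and $\mathbf t'$, except for experts carrying at most a $2^{30}\lambda=\theta/4$ fraction of the weight. Gains lie in $[-1,1]$, so the weighted mean gain in any direction changes by at most $\theta/2$. ∎

*Proof of Theorem 4.* We run Algorithm 1 with trial points given by Lemmas 12 and 13.

*Storage.* We keep the records and directions on a stack, and remove those of a block when it returns. A record refers only to earlier records of its own block or of enclosing blocks, so no reference is lost. There are at most $D$ open blocks, and the stack occupies
$$O\big(DPN\log(NL)\big)=O(NL^{1+\delta}\log^2N)$$
bits.

*Retrieval.* Each recorded coordinate is obtained from earlier basic numbers and short numbers by addition, subtraction and halving. Modulo an odd prime of size $O(L)$, we can therefore compute all recorded coordinates in order, with $O(\log L)$ bits each. After multiplication by $8/\theta$, each coordinate is an integer of $O(L)$ bits. We recover any requested coordinate by the Chinese remainder theorem, using the odd primes up to a suitable multiple of $L$ one at a time. This takes polynomial time and stays within the space bound.

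*Returned points.* These are not stored. Fix a reference point $\mathbf t^0$. A node at depth $d$ reports only the vectors $\operatorname{sgn}(\mathbf y-\mathbf t^j)$ for $0\le j\le d$, where $\mathbf y$ is its returned point. The last of these is the direction needed by its parent. A leaf computes its report directly. An internal node takes the coordinatewise majority of its children's reports, because its point is their median. The counters for all open nodes take $O(ND^2\log L)$ bits.

*Output.* By Proposition 6, a positive sign in coordinate $i$ of the root's report implies $a_i\ge t_i^0-(\tau_0-2)$. A negative sign implies $a_i\le t_i^0+(\tau_0-2)$. Starting from $[-R,R]$, we bisect in all coordinates simultaneously, running the search once for each vector $\mathbf t^0$ of midpoints. Each $a_i$ remains within $\tau_0-2$ of its interval. After $\lceil\log_2R\rceil=O(L)$ runs, the vector of midpoints is within $\tau_0$ of $\mathbf a$, as required.

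The work at each node is polynomial, with a degree independent of $\delta$. Proposition 10 now gives the stated bounds on evaluations and time. ∎

## 4 Tropical Statistics and Games

### 4.1 Location Problems

**Assumption 15.** The losses $h_1,\dots,h_K$ are nonnegative location losses which are 1-Lipschitz for $d_{\rm tr}$. We are given an integer $B\ge1$ with $h_k(\mathbf 0)\le B$ for all $k$. A *sample query* returns the sector of sample $k$ at $\mathbf t$, and the value $h_k(\mathbf t)$ rounded down to a requested dyadic grid.

Other Lipschitz constants are handled by rescaling. We write $f_p^*$ for the minimum of $f_p$ over the ball $\|\mathbf t\|_{\rm tr}\le B$. A location problem has a minimizer in the max-tropical convex hull of its kernels (Comăneci, 2024, Theorem 20), and the ball is tropically convex. So $f_p^*$ is the global minimum whenever the ball contains the kernels.

The loss carried by one sector is discontinuous, so we need to solve the following feasibility problem exactly.

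**Lemma 16.** *For each $j$, let $\varphi_j:\mathbb Z^N\to\mathbb R$ be $j$-monotone and let $\lambda_j\in\mathbb R$. Suppose that some $\mathbf y\in\{0,\dots,M\}^N$ satisfies $\varphi_j(\mathbf y)\le\lambda_j$ for all $j$. Given tests for these inequalities, an integer point satisfying all of them can be found in time polynomial in $N$ and $L=\lceil\log_2(N(M+1))\rceil$, using $O(NL^{1+\delta}\log^2N)$ bits.*

*Proof.* Define
$$Z_j=\{\mathbf t\in\mathbb R^N:\ \varphi_j(\lfloor\mathbf t+c\mathbf 1\rfloor)\le\lambda_j\text{ for all }c\in\mathbb R\}.$$
A $j$-monotone function is invariant under translation by $\mathbf 1$. So membership takes at most $N$ tests, and $\mathbf y\in Z_j$. The set $Z_j$ is closed under translation along $\mathbf 1$, under raising coordinate $j$, and under lowering the other coordinates.

Let $G_j(\mathbf t)\in[-\infty,\infty]$ be the infimum of the values which, substituted for $t_j$, give a point of $Z_j$. Then $G_j$ is nondecreasing and additively homogeneous, and $G_j(\mathbf y)\le y_j$. With $\eta=1/(4N)$, let $T_j(\mathbf t)$ be $G_j(\mathbf t)-\eta$ clipped to $[0,M+1]$. The map $T$ is a nonexpansive self-map of $[0,M+1]^N$, and can be evaluated by bisection. After rescaling, Theorem 4 gives $\mathbf t$ with $\|T(\mathbf t)-\mathbf t\|\le\eta/2$.

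Let $j$ maximize $t_j-y_j$. Then $G_j(\mathbf t)\le G_j(\mathbf y)+t_j-y_j\le t_j$, so
$$t_j-\eta/2\le T_j(\mathbf t)\le\max\{0,\ t_j-\eta\}.$$
This forces $t_j\le\eta/2$, and hence $\mathbf t\le\mathbf y+(\eta/2)\mathbf 1$. Thus $T_i(\mathbf t)<M+1$ for every $i$, and the upper clipping is inactive. It follows that $G_i(\mathbf t)<t_i+2\eta$, so $\mathbf t+2\eta\mathbf e_i\in Z_i$.

Among the $2N$ values $c=0,2\eta,\dots,1-2\eta$, each $i$ has exactly one for which $\lfloor t_i+c+2\eta\rfloor\ne\lfloor t_i+c\rfloor$. Choose a value avoiding these $N$ exceptions. Then $\lfloor\mathbf t+c\mathbf 1\rfloor=\lfloor\mathbf t+2\eta\mathbf e_i+c\mathbf 1\rfloor$ for every $i$, so this point satisfies all the inequalities. ∎

This procedure obeys its time and space bounds even when no such $\mathbf y$ exists, and we can test its output.

**Theorem 17.** *Suppose that Assumption 15 holds. Fix $0<\delta\le1$, let $0<\epsilon\le1/2$, and put $L=\lceil\log_2(NKB/\epsilon)\rceil$. In deterministic time $K\cdot\operatorname{poly}(N,L)$, counting sample queries, and with $O(NL^{1+\delta}\log^2N)$ bits of space, one can find*

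1. *a point $\mathbf t$ with $f_\infty(\mathbf t)\le f_\infty^*+\epsilon$;*
2. *for any fixed integer $p\ge1$, a point $\mathbf t$ with $f_p(\mathbf t)\le\big(2\lceil N/q\rceil\big)^{1/p}f_p^*+\epsilon$, where $q=\lceil\log_2N\rceil$.*

*Proof.* Let $\zeta$ be the largest power of two which is at most $\epsilon/(3N)$, and let $M=B/\zeta$. For $\mathbf t\in\mathbb Z^N$, put $\widehat h_k(\mathbf t)=\lfloor h_k(\zeta\mathbf t)/\zeta\rfloor$, and define $\widehat f_p$ from these losses. Translating a minimizer to have least coordinate 0 and rounding it gives $\mathbf y\in\{0,\dots,M\}^N$ with $\zeta\widehat f_p(\mathbf y)\le f_p^*+\zeta$. We also have $f_p(\zeta\mathbf t)\le\zeta\widehat f_p(\mathbf t)+\zeta$.

It therefore suffices to find $\mathbf t$ with $\widehat f_p(\mathbf t)\le\alpha\widehat f_p(\mathbf y)$, where $\alpha\le2N$ is the stated ratio. The additive error is then at most $(\alpha+1)\zeta\le\epsilon$.

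For the first statement, let $\varphi_j(\mathbf t)$ be the largest $\widehat h_k(\mathbf t)$ among samples with sector $j$ at $\zeta\mathbf t$, or 0 if there are none. It is $j$-monotone by Lemma 3, and $\widehat f_\infty=\max_j\varphi_j$. Lemma 16, with all levels equal to $\lambda$, succeeds whenever $\lambda\ge\widehat f_\infty(\mathbf y)$. We bisect over integers, between the infeasible level $-1$ and the level $M$, which is satisfied by $\mathbf 0$. We end with a successful level $\lambda$ such that $\lambda-1$ was unsuccessful. Hence $\lambda\le\widehat f_\infty(\mathbf y)$.

For the second statement, let $\varphi_j$ be the sum of $\widehat h_k^p$ over the samples with sector $j$. Again $\varphi_j$ is $j$-monotone, and $S=\sum_j\varphi_j=K\widehat f_p^p$. Split the coordinates into $q$ groups of size at most $\lceil N/q\rceil$.

To test an integer $\lambda\ge0$, we try all nonnegative integer vectors $(n_1,\dots,n_q)$ with sum at most $2q$. There are at most $8^q=O(N^3)$ of these. For each, we apply Lemma 16 with $\lambda_j=n_g\lambda/q$ for $j$ in group $g$. Any success gives a point with $S\le2\lceil N/q\rceil\lambda$.

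If $S(\mathbf y)\le\lambda$, then some trial succeeds. Indeed, we may round the total of $\varphi_j(\mathbf y)$ in each group up to a multiple of $\lambda/q$; the case $\lambda=0$ is immediate. Bisection between $-1$ and $KM^p$, as above, gives $S(\mathbf t)\le2\lceil N/q\rceil S(\mathbf y)$.

In both cases, each test of a function $\varphi_j$ takes one pass over the samples. ∎

Saving a logarithm by partitioning is a familiar device in approximation algorithms (Halldórsson, 2000).

### 4.2 Limits of Global Solvability

We now show that the ratio in Theorem 17 has the right order, even with unlimited time and memory. We use a hidden-set argument of the kind used for submodular problems by Svitkina and Fleischer (2011).

Here a query returns the sectors, values and gradients of all the losses. Our losses will be piecewise linear. At a point of nondifferentiability, the gradient is taken at $\mathbf t+(\xi,\xi^2,\dots,\xi^N)$ for sufficiently small $\xi>0$.

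**Theorem 18.** *Let $1\le p<\infty$. Consider a randomized algorithm making at most $m$ queries, and suppose that $s=\lceil\log_2(4m+4)\rceil\le N$. There is an instance satisfying Assumption 15, with $K=N$ and $B=1$, such that $f_p^*\le(s/N)^{1/p}$, while with probability at least $3/4$ the algorithm's output satisfies $f_p(\mathbf t)\ge3^{-1/p}$.*

*Proof.* Let $n=\lfloor N/2\rfloor$, and let $\psi(\mathbf t)$ be the $n$th smallest coordinate of $\mathbf t$. For a set $A$ of $s$ coordinates, let
$$\psi_A(\mathbf t)=\min\Big\{\psi(\mathbf t),\ \max_{i\in A}t_i\Big\}.$$
Take the kernels $\mathbf x_k=\mathbf e_k$, and let $\gamma_k(\mathbf z)$ be $\psi_A(\mathbf z+\mathbf e_k)$ clipped to $[0,1]$. Then $h_k(\mathbf t)$ is the clipped value of
$$\psi_A(\mathbf t)-\min_i(\mathbf t-\mathbf e_k)_i,$$
which is 1-Lipschitz by Section 2.1. At the point which is 0 on $A$ and 1 elsewhere, $h_k$ equals 1 for $k\in A$ and 0 otherwise. So $f_p^*\le(s/N)^{1/p}$.

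We compare this with the *reference instance*, in which $\psi$ replaces $\psi_A$. In that instance, $h_k(\mathbf t)=1$ whenever $t_k\le\psi(\mathbf t)$. Its objective is therefore everywhere at least $(n/N)^{1/p}\ge3^{-1/p}$.

The two instances give the same answer at $\mathbf t$, unless $A$ is contained in the $n$ lowest coordinates of the perturbed point. For fixed $\mathbf t$ and uniformly random $A$, this has probability at most $2^{-s}$. Run the algorithm on the reference instance, and count its output as one more query. With probability at least $1-(m+1)2^{-s}\ge3/4$, none of these queries distinguishes the two instances. Averaging over $A$ gives a single set for which this holds. ∎

In particular, for polynomial $m$ and sufficiently small additive error, the ratio is $\Omega((N/\log N)^{1/p})$. This bound concerns general location losses. It does not exclude better ratios for a particular loss, such as the 2-Wasserstein projection.

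### 4.3 Applications

**Corollary 19.** *Fix $0<\delta\le1$. Consider tropical linear regression, or $\infty$-Wasserstein projection with a given partition, for $K$ rational kernels of tropical norm at most $B$. A point with objective value within $\epsilon$ of the global minimum can be found with $\operatorname{poly}(N,L)$ passes of sample queries and $O(NL^{1+\delta}\log^2N)$ bits, where $L=\lceil\log_2(NKB/\epsilon)\rceil$.*

*Proof.* In both problems $\gamma_k$ is nondecreasing and additively homogeneous. So $h_k$ is 1-Lipschitz, and $0\le h_k(\mathbf t)\le d_{\rm tr}(\mathbf t,\mathbf x_k)$. Now apply Theorem 17. ∎

**Corollary 20.** *Fix $0<\delta\le1$. The values of a mean payoff game with $n$ vertices and integer weights in $[-W,W]$ can be computed in deterministic polynomial time with*
$$O\big(n\log^{1+\delta}(nW)\log^2n\big)$$
*bits of space. The winning regions of a parity game with $n$ vertices and priorities at most $d$ can be computed in time polynomial in $n$ and $d$ with $O\big(n(d\log n)^{1+\delta}\log^2n\big)$ bits.*

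*Proof.* Let $\beta=1/(16n^3W)$. Define $F_i(\mathbf t)$ as the maximum or minimum, according to the owner of vertex $i$, of $\beta w_{ij}/W+(1-\beta)t_j$ over its outgoing edges. This is a $(1-\beta)$-contraction of $[-1,1]^n$, and it is evaluated by scanning the graph.

By Zwick and Paterson (1996), $W$ times its fixed point is within $2n\beta W$ of the vector of mean payoff values, and these values are fractions with denominator at most $n$. Apply Theorem 4 with $\epsilon=\beta/(8n^2W)$. The resulting point is within $\epsilon/\beta$ of the fixed point. This locates each value to within $1/(4n^2)$, which determines it.

The winners of a parity game are determined by the signs of the values of a mean payoff game on the same graph with $W\le n^d$ (Jurdziński, 1998). Its weights can be computed when needed. ∎

## 5 Conclusion and Discussion

We have shown that polynomial-time fixed point search in the sup norm needs little more memory than one iterate. For nonnegative Lipschitz location losses with access to individual samples, this determines how far global solvability extends for the objectives $f_p$. The maximum loss can be minimized to any accuracy in polynomial time and almost linear space. For fixed integer $p$ and general losses, the best ratio achievable with polynomially many queries is $\Theta((N/\log N)^{1/p})$, and additional memory does not improve it.

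Several questions remain. Our exponents are larger than those of the fastest searches with unrestricted memory, and far too large for computation, so tropical descent remains the practical choice. We do not know whether the factor $L^\delta$ can be removed while retaining polynomial time. Finally, our method uses the losses of individual samples. We have not shown that the same bounds hold for an arbitrary tropically quasi-convex function given only through its values and gradients.
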